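# Independent Subsamples from Strongly Mixing Data and the Critical Number of Discrete Regressors in Additive Models

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper studies how many discrete variables a strongly mixing sample can carry before methods designed for independent data break down. Take a stationary sequence with at most $2^q$ values and strong mixing coefficients $O(k^{-a})$, $a>0$, and retain each observation independently with probability $\lambda$. For every $0<\theta<\min(a,1)$, we show that the Kullback–Leibler divergence of the retained sample from an independent one is at most $e^{C\sqrt q}\lambda^\theta$ per observation. Neither the order $\sqrt q$ nor the limit $\min(a,1)$ can be improved. Hence, if $q=o(\log^2 n)$, a random subsample of expected size $n^\eta$, with $\eta<\min\{a/(1+a),1/2\}$, is asymptotically independent in total variation. Classical coupling requires $q=O(\log n)$.

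We apply the result to additive models with a bounded response, $q$ binary regressors and Hölder dependence on a fixed number of continuous regressors. Least squares is consistent over every class of metric entropy at most $n^{1-\eta}$, $\eta>0$, when $q\le c\log^2n$. When $q\ge C\log^2 n$, there is a strongly mixing design with uniform marginal law under which no estimator can recover even a single noiseless interaction.

**Keywords:** Additive models, discrete regressors, strong mixing, coupling, entropy, curse of dimensionality

**AMS Codes:** 62G08, 62G20, 60G10, 94A17

## 1 Introduction

Discrete regressors are usually regarded as the harmless part of a nonparametric model, since they need no smoothing (see Delgado and Mora, 1995, and Fan, Härdle and Mammen, 1998). Camlong-Viot, Rodríguez-Póo and Vieu (2006) carried this view over to time series. They studied additive models under strong mixing at an algebraic rate, and found that the rates of marginal integration are those of independent data, whatever the fixed number of discrete variables. Their work leaves a broader question open. If there are many discrete variables, so that their effect must be found within some large class of functions, is a strongly mixing sample still a substitute for an independent one?

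Under absolute regularity ($\beta$-mixing) it is. By the lemma of Berbee (1979), well separated observations can be replaced by independent ones in any dimension, and results for independent data follow (Yu, 1994). For strong mixing, three routes are available, and each has a limitation.

First, exponential inequalities and chaining handle large classes when the coefficients decay geometrically (Modha and Masry, 1996; see also the recent preprint arXiv:2612.26461). Second, algebraic rates give polynomial moment and deviation bounds, which suit classes of polynomial complexity (Andrews and Pollard, 1994; see also Scholze and Steland, 2024, and Lovas and Tukora, 2026). Finally, Bradley (1983) proved that $\beta\le(8N)^{1/2}\alpha$ when one of the two $\sigma$-fields has $N$ atoms. This is the closest earlier result, because it applies to every statistical procedure. For $q$ binary variables and coefficients of order $k^{-a}$, however, it needs gaps of order $2^{q/(2a)}$. It therefore stops at $q=O(\log n)$.

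We show that if the observations are selected at random, average gaps of order $e^{C\sqrt q}$ suffice. This gives a reduction from strongly mixing to independent data that is valid for every procedure, up to $q$ of order $\log^2n$. We also construct a sequence for which the reduction fails completely at $q=C\log^2n$. Discrete variables therefore have a curse of dimensionality of their own under algebraic strong mixing, and its critical order is $\log^2n$. To our knowledge both results are new. We do not determine the critical constant.

The upper bound compares prediction from the past with prediction from both sides. The entropy identities behind this comparison are versions of the area theorem for erasure channels (Ashikhmin, Kramer and ten Brink, 2004; see also Verdú and Weissman, 2008). We combine them with the Hilbert space covariance inequality of Dehling and Philipp (1982). The counterexample uses a move-to-front rule on flags of subspaces, related to the walks of Brown (2000) and to the stack model of Mattson, Gecsei, Slutz and Traiger (1970).

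Section 2 contains the reduction, Section 3 its converse and Section 4 the application to additive models. The proofs of the theorems are collected in the Appendix.

## 2 Random Subsampling under Strong Mixing

Let $(Z_t)_{t\in\mathbb Z}$ be a random sequence with marginal law $P$, and put
$$\alpha(k)=\sup\big\{|\Pr(E\cap E')-\Pr(E)\Pr(E')|:\ E\in\sigma(Z_t,t\le0),\ E'\in\sigma(Z_t,t\ge k)\big\}.$$
We use two assumptions.

**(H.1)** The sequence is strictly stationary, and $\alpha(k)\le Ak^{-a}$ for all $k\ge1$, where $A,a>0$.

**(H.2)** $Z_0$ takes at most $2^q$ values, where $q\ge1$.

The coefficients need not be summable, and $P$ is arbitrary.

Let $T\subset\{1,\dots,n\}$ contain each index with probability $\lambda$, independently of the other indices and of the data. Write $P_T$ for the law of $(Z_t)_{t\in T}$ given $T$, and define
$$\mathcal K_n(\lambda)=E\,\mathrm{KL}\big(P_T\,\|\,P^{\otimes T}\big).$$
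This is the divergence of the subsample from an independent one when the retained times are also observed.

**Theorem 1** *Assume (H.1) and (H.2), and let $0<\theta<\min(a,1)$. There is a constant $C$, depending only on $(A,a,\theta)$, such that for all $n\ge1$ and $0<\lambda\le1$,*
$$\mathcal K_n(\lambda)\le e^{C\sqrt q}\,n\lambda^{1+\theta}.\tag{1}$$

**Corollary 1** *Assume (H.1) and (H.2).*

*i) Let $0<\eta<\min\{a/(1+a),1/2\}$ and $\lambda=n^{\eta-1}$. There is $c=c(A,a,\eta)>0$ such that, if $q\le c\log^2n$, then*
$$E\,\mathrm{TV}(P_T,P^{\otimes T})\le n^{-c}.$$

*ii) For any $\lambda$, the subsample can be coupled with variables $(Z_t^*)_{t\in T}$, having law $P^{\otimes T}$ given $T$, so that*
$$E\,\#\{t\in T:Z_t\ne Z_t^*\}\le n\lambda\,\big(e^{C\sqrt q}\lambda^\theta\big)^{1/2},$$
*where $\theta$ and $C$ are as in Theorem 1.*

For i), choose $\theta$ with $\eta<(1-\eta)\theta$ and apply Pinsker's inequality. For ii), use the inequality of Marton (1986): a law $\mu$ on $k$ coordinates can be coupled with a product law $\nu$ with at most $\{k\,\mathrm{KL}(\mu\|\nu)/2\}^{1/2}$ expected disagreements. Then average over $T$ by the Cauchy–Schwarz inequality.

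By i), any test, estimator or confidence set computed on the subsample keeps its error probabilities for independent data, up to $n^{-c}$. By ii), if $q=o(\log^2n)$, one can retain $n^{1-o(1)}$ observations that are independent apart from a vanishing fraction. Continuous variables are covered after rounding. Recording $p$ bounded coordinates to any polynomial precision uses $O(p\log n)$ bits, so every $p=o(\log n)$ is allowed.

The exponent in (1) cannot exceed $\min(a,1)$. If $Z_t$ consists of the terms at times $t$ and $t+1$ of a sequence of independent fair bits, then $\mathcal K_n(\lambda)=(n-1)\lambda^2\log2$. For $a<1$, take a binary chain that is redrawn with probability $\lambda\le1/2$ at each step, with $P(1)=\pi=c\lambda^a$. Here $\alpha(k)\le\pi(1-\lambda)^k$, so (H.1) holds for small $c$. Two consecutive retained values both equal one with probability at least $\pi/3$, against $\pi^2$ under independence. As $n\to\infty$, the divergence per observation is thus at least of order $\lambda^a$.

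The random choice of times is also essential. Let $U_t$ be independent and uniform on $\mathbb F_2^d$, and put $Z_t=(U_t,\,U_t\cdot U_{t-g})$. By Parseval's identity, the maximal correlation between $U_{t-g}$ and $Z_t$ is at most $2^{-d/2}$. For independent pairs, the joint maximal correlation is the largest individual one (Witsenhausen, 1975). Hence $\alpha(k)\le2^{-d/2}$ for $k\le g$, while $\alpha(k)=0$ for $k>g$. So (H.1) holds with $q=2a\log_2g+O(1)$, although observations at distance $g$ satisfy an exact equation. For a fixed spacing, the order of Bradley's gap cannot be improved.

## 3 A Strongly Mixing Sample Confined to a Subspace

We now show that the order $\log^2n$ is critical. Identify $\{0,1\}^q$ with the vector space $\mathbb F_2^q$.

**Theorem 2** *For all $A,a>0$ there are $C_0$ and $n_0$ with the following property. If $n\ge n_0$ and $q\ge C_0\log^2n$, there is a sequence $(X_t)$ satisfying (H.1), with $X_t$ uniform on $\mathbb F_2^q$, such that*
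$$\Pr\{\dim\operatorname{span}(X_1,\dots,X_n)\le q/2\}\ge1-1/n.\tag{2}$$

In contrast, $q$ independent uniform vectors have rank at most $q/2$ with probability at most $2^{1-q/2}$. Thus any $q$ of these $n$ observations, however selected, are at total variation distance $1-o(1)$ from an independent sample.

The factor in (1) is therefore of the right form. The probability that $k$ independent uniform vectors have rank at most $q/2$ is at most $2^{-q(k-q)/2}$. Apply the inequality $\mathrm{KL}(\mu\|\nu)\ge\mu(E)\log\{1/\nu(E)\}-\log2$, with $n=\lfloor e^{\sqrt{q/C_0}}\rfloor$ and $\lambda=2q/n$. For large $q$ it gives
$$\mathcal K_n(\lambda)\ge(q^2/4-1)\log2\ge n\lambda.$$
Any factor replacing $e^{C\sqrt q}$ in (1) must be at least $\lambda^{-\theta}\ge e^{c\sqrt q}$.

## 4 An application: Additive models with many discrete regressors

Consider the model of Camlong-Viot, Rodríguez-Póo and Vieu (2006),
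$$Y_t=m(X_t)+\epsilon_t=\omega+m_1(X_{1t})+m_2(X_{2t})+m_{34}(X_{3t},X_{4t})+\epsilon_t,\qquad E(\epsilon_t\mid X_t)=0.\tag{3}$$
The continuous regressors $(X_1,X_3)$ lie in $[0,1]^p$, with $p$ fixed. The discrete regressors $(X_2,X_4)$ lie in $\{0,1\}^q$, and $q$ may grow with $n$. The design law is arbitrary and unknown, and $\|\cdot\|$ denotes its $L_2$ norm. Lagged responses may appear among the regressors.

**(H.3)** $|Y_t|\le1$, and $m$ belongs to a known class $\mathcal M$ of functions bounded by one. These functions satisfy a Hölder condition in the continuous arguments, with a fixed positive exponent and a fixed constant.

Let $\mathcal N\subset\mathcal M$ be a finite $\varepsilon$-net for the supremum norm, and put $L=1+\log|\mathcal N|$. Let $\hat m$ minimize $\sum_{t\le n}\{Y_t-g(X_t)\}^2$ over $g\in\mathcal N$. This estimator uses the whole sample and does not depend on $A$ or $a$.

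**Theorem 3** *i) Suppose that $(X_t,Y_t)$ satisfies (H.1) and (H.3), and let $0<\theta<\min(a,1)$. If $n\ge2$ and $L\le n$, then*
$$E\|\hat m-m\|^2\le2\varepsilon^2+e^{C\sqrt{q+\log n}}\,(L/n)^{\theta/(1+\theta)},\tag{4}$$
*where $C$ depends only on $A,a,\theta,p$ and the Hölder parameters.*

*ii) Let $n$, $q$ and the design be as in Theorem 2, with all regressors in the block $X_2$. Let $\epsilon_t=0$ and $\mathcal M=\{x\mapsto(-1)^{s\cdot x}:s\in\mathbb F_2^q\}$. Then every estimator $\tilde m$ satisfies*
$$\max_{m\in\mathcal M}E\|\tilde m-m\|^2\ge(1-1/n)(1-2^{-q/2}).$$

Suppose that $\varepsilon\to0$ and $L\le n^{1-\eta}$ for some $\eta>0$. Part i) gives consistency whenever $q\le c\log^2n$, for a small enough $c$. For example, $m_2$ may be a sum of $\sqrt n$ unknown interactions of arbitrary orders, with bounded coefficients. If the design law dominates $c_0$ times a product probability measure on the three blocks, marginal integration of $\hat m$ against that measure also estimates each centered component. By orthogonality, the squared errors under that measure are at most $\|\hat m-m\|^2/c_0$.

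In part ii) there is only one interaction, and one can take $\varepsilon=0$ and $L\le q+1$. With independent data, $2q$ observations identify it with probability at least $1-2^{-q}$. By Berbee's lemma, it is also identified under any algebraic rate of absolute regularity when $q\asymp\log^2n$.

For $a\le1$, the exponent in (4) can be taken arbitrarily close to $a/(1+a)$, and this value is optimal. To see this, take a chain on $\{0,\dots,k\}$, $k\le n$, that is redrawn with probability $\lambda=(k/n)^{1/(1+a)}$. Give each nonzero state mass $c\lambda^a/k$. For small $c$, (H.1) holds and each nonzero state is unobserved with probability at least $1/2$. The class of all $\pm1$-valued functions then has $L\asymp k$ and minimax risk at least $c\lambda^a/2$. We do not claim that (4) is optimal for $a>1$.

## Appendix

### Proof of Theorem 1

We begin with some notation. Logarithms are natural, $H$ is Shannon entropy, and values with $P(z)=0$ are discarded. Let $(\xi_t)$ and $(\zeta_t)$ be two sequences of independent uniform variables on $[0,1]$, independent of each other and of $Z$. We call them the marks. *Every entropy and every conditional probability below is also conditioned on all the marks.*

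For a process $V$ and an interval $B\subset[0,1]$, put $V_t^B=V_t$ if $\xi_t\in B$, and $V_t^B=*$ otherwise. We write $V^\lambda$ when $B=[0,\lambda)$. The subscripts $<0$, $>0$ and $\ne0$ restrict a process to those times.

For jointly stationary finite-valued processes, let $h(V\mid Q)=\lim n^{-1}H(V_1,\dots,V_n\mid Q)$, where the whole path of $Q$ is given. The chain rule and martingale convergence yield the standard identities
$$\begin{aligned}h(V\mid Q)&=H(V_0\mid V_{<0},Q)=H(V_0\mid V_{>0},Q),\\ h(V,W\mid Q)&=h(W\mid Q)+h(V\mid W,Q).\end{aligned}\tag{5}$$

When $V,W,Q$ are stationary functions of $(Z,\zeta)$, define
$$e_V(\lambda\mid Q)=H(V_0\mid V^\lambda_{<0},Q)=h(V^\lambda\mid Q)/\lambda,$$
omitting $Q$ when it is trivial. This quantity is nonincreasing in $\lambda$, and it is unchanged if the past is replaced by the future. For disjoint intervals $B,B'$, conditioning on $\xi_0$ gives
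$$h(V^{B'}\mid W^B,Q)=|B'|\,H(V_0\mid V^{B'}_{<0},W^B_{\ne0},Q).\tag{6}$$
Taking $V=W$ and using (5), we get, for $\lambda+\lambda'\le1$,
$$(\lambda+\lambda')\,e_W(\lambda+\lambda'\mid Q)\le\lambda\, e_W(\lambda\mid Q)+\lambda'H(W_0\mid W^\lambda_{\ne0},Q).\tag{7}$$

We also need a coding inequality. If the numbers $r(v)\ge0$, $v\ne*$, are measurable with respect to a $\sigma$-field $\mathcal C$, then
$$H(V_0\mid\mathcal C)\le E\Big[\mathbb I(V_0\ne*)\log\frac1{r(V_0)}\Big]+E\sum_{v\ne*}r(v).\tag{8}$$
This is Gibbs' inequality for the probability vector proportional to $r$, with $r(*)=1$, followed by $\log(1+u)\le u$.

Fix $b$ with $\theta<b<\min(a,1)$. If $-D$ is the last negative time retained by a Bernoulli sample of rate $\mu$, then
$$E\alpha(D)\le A\Big(\mu\sum_{k\le1/\mu}k^{-b}+\mu^b\Big)\le C\mu^b.\tag{9}$$

Now introduce the one-sided and two-sided informations
$$I(\lambda)=H(Z_0)-e_Z(\lambda),\qquad J(\lambda)=H(Z_0)-H(Z_0\mid Z^\lambda_{\ne0}).$$
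Both are nondecreasing. The function $I$ is continuous on $(0,1]$, because $e_Z(\lambda)$ is nonincreasing and $\lambda e_Z(\lambda)$ is nondecreasing. By (7),
$$(\lambda+\lambda')I(\lambda+\lambda')\ge\lambda I(\lambda)+\lambda'J(\lambda).\tag{10}$$
The chain rule gives $\mathcal K_n(\lambda)\le n\lambda I(\lambda)$. It is therefore enough to prove that $I(\lambda_1)\le e^{C\sqrt q}\lambda_1^\theta$ for each $\lambda_1\in(0,1]$.

Let $\lambda_0$ maximize $I(\lambda)\lambda^{-\theta}$ over $[\lambda_1,1]$. Put $I_0=I(\lambda_0)$ and $\ell=\log(1/\lambda_0)$. Since $I_0\le q$, the required bound holds if $I_0\le\lambda_0^\theta$ or if $\ell\le C_1\sqrt q$. We assume that
$$I_0>\lambda_0^\theta,\qquad\ell>C_1\sqrt q,\tag{11}$$
and derive a contradiction for a large constant $C_1$. In particular, $\ell$ is large and $q\le\ell^2$. Below, constants depend only on $(A,a,\theta)$, and $o(\cdot)$ refers to $\ell\to\infty$, uniformly in the process.

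Maximality, together with (10) as $\lambda'\downarrow0$, gives
$$I(\lambda)\le(\lambda/\lambda_0)^\theta I_0\quad(\lambda_0\le\lambda\le1),\qquad J(\lambda_0)\le(1+\theta)I_0.\tag{12}$$

Let $Z_t^\circ=Z_t$ if $\zeta_t<\lambda_0$, and $Z_t^\circ=*$ otherwise. Define the predictive densities
$$f_t(z)=\frac{\Pr(Z_t=z\mid Z^\circ_{<t})}{P(z)},\qquad g_t(z)=\frac{\Pr(Z_t=z\mid Z^\circ_{>t})}{P(z)}.$$
They do not depend on $\xi$, and each has mean one given the marks. Put $F=\log f_0(Z_0)$ and $G=\log g_0(Z_0)$, so that $EF=EG=I_0$. Set $\gamma=(1-\theta)(b-\theta)/24$.

The contradiction will come from three relations. The first is that, for some $x\ge\gamma\ell$, the probabilities $\delta=\Pr(F\wedge G>x)$ and $\delta'=\Pr(F\vee G>x)$ satisfy
$$c\,(\delta'+I_0/\ell^2)\le\delta\le I_0.\tag{13}$$

With this $x$, define three processes, each equal to $*$ unless stated otherwise:

- $U_t^-=Z_t$ when $f_t(Z_t)>e^x$;
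- $U_t^+=Z_t$ when $g_t(Z_t)>e^x$;
- $V_t=Z_t$ when both inequalities hold.

Let $W_t=(U_t^-,U_t^+)$, so that $V_t$ is a function of $W_t$. Put
$$\Delta(\lambda)=e_V(\lambda\mid Z^\circ)-H(V_0\mid W^\lambda_{\ne0},Z^\circ).$$
The other two relations are
$$\sum_{j=0}^k\Delta(2^j\lambda)\le4H(W_0)\qquad\text{if }2^{k+3}\lambda\le1,\tag{14}$$
$$\Delta(K\lambda_0)\ge\delta\gamma\ell/4\qquad\text{if }e^{\gamma\ell/4}\le K\le e^{\gamma\ell/2}.\tag{15}$$

Suppose these are proved. The range in (15) contains a geometric progression of ratio two with at least $\gamma\ell/4$ terms. Also, $W_0$ equals $(*,*)$ with probability $1-\delta'$ and has at most $3\cdot2^q$ other values. By (8), (11) and (13),
$$\frac{\delta\gamma^2\ell^2}{16}\le4H(W_0)\le4\delta'\log\frac{3e\,2^q}{\delta'}\le C\delta(q+\ell).$$
This contradicts (11) when $C_1$ is large.

#### Proof of (13)

Since $u(\log u-1)_+\le u\log u-u+1$, we have
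$$E(F-1)_+\le I_0,\qquad\Pr(F>y)\le I_0/(y-1)\quad(y>1),\tag{16}$$
and likewise for $G$. Let $\log R=(b-\theta)\ell/3$ and
$$r=f_0\,g_0\,\mathbb I(f_0\le R)\,\mathbb I(g_0\le R)+f_0\,\mathbb I(f_0>R)+g_0\,\mathbb I(g_0>R).$$
This function is determined by $Z^\circ_{\ne0}$. Gibbs' inequality therefore gives
$$J(\lambda_0)\ge E\log r(Z_0)+1-E\sum_zr(z)P(z).$$

The covariance of two $[0,R]$-valued variables is at most $R^2$ times their mixing coefficient. Applying this given the marks, and then using (9) and (16), we obtain
$$E\sum_zr(z)P(z)\le1+CR^2\lambda_0^b+\frac{2I_0}{\log R-1}.$$
Moreover,
$$\begin{aligned}\log r(Z_0)&\ge F+G-(F\wedge G)\,\mathbb I(F\vee G>\log R)\\&\ge F+G-(F\wedge G-\gamma\ell)_+-\gamma\ell\,\mathbb I(F\vee G>\log R).\end{aligned}$$
Combining these inequalities with (12) yields
$$E(F\wedge G-\gamma\ell)_+\ge(1-\theta)I_0-CR^2\lambda_0^b-\frac{2(\gamma\ell+1)I_0}{\log R-1}\ge\frac{1-\theta}2I_0.$$
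In the last step, $R^2\lambda_0^b=o(I_0)$ by (11), and $2\gamma\ell/\log R=(1-\theta)/4$.

Since $f_0(z)\le1/P(z)$, we have $\Pr(F>y)\le2^qe^{-y}$. Values $y>2\ell^2$ thus contribute $o(I_0)$ to the integral of this tail. Also, $E(F\vee G-\gamma\ell)_+\le2I_0$ by (16). Hence
$$\int_{\gamma\ell}^{2\ell^2}\Big\{\Pr(F\wedge G>y)-\frac{1-\theta}8\Pr(F\vee G>y)\Big\}\,dy\ge\frac{1-\theta}8I_0.$$
A point $x$ at which the integrand is at least its average gives the lower bound in (13). The upper bound follows from (16).

#### Proof of (14)

In this step every entropy is also conditioned on $Z^\circ$. Take $B=[0,\lambda)$ and $B'=[\lambda,3\lambda)$. By (5),
$$h(V^{B'})+h(W^B\mid V^{B'})=h(W^B)+h(V^{B'}\mid W^B).$$
The first terms on the two sides are $2\lambda e_V(2\lambda)$ and $\lambda e_W(\lambda)$. By (6), the last term is at most $2\lambda H(V_0\mid W^\lambda_{\ne0})$. By (6) and (7),
$$h(W^B\mid V^{B'})\ge\lambda H(W_0\mid W^{4\lambda}_{\ne0})\ge\lambda\{2e_W(8\lambda)-e_W(4\lambda)\}\ge\lambda\{2e_W(8\lambda)-e_W(\lambda)\}.$$
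It follows that
$$\Delta(\lambda)\le e_V(\lambda)-e_V(2\lambda)+e_W(\lambda)-e_W(8\lambda).$$
These bounds telescope, and their sum is at most $H(V_0)+3H(W_0)\le4H(W_0)$.

#### Proof of (15)

Write $\lambda=K\lambda_0$. Since $\log K\le\gamma\ell/2$, it suffices to show that
$$H(V_0\mid W^\lambda_{\ne0},Z^\circ)\le e_V(\lambda)-\delta\gamma\ell+C\delta,\tag{17}$$
$$e_V(\lambda)-e_V(\lambda\mid Z^\circ)\le\delta\log K+o(\delta\ell).\tag{18}$$

We start with (17). Let $\mathcal A$ be generated by the marks, $(U^-)^\lambda_{<0}$ and $Z^\circ_{<0}$. Let $\mathcal B$ be generated by the marks, $(U^+)^\lambda_{>0}$ and $Z^\circ_{>0}$. Writing $U=U^-$, we have
$$\begin{aligned}H(V_0\mid U^\lambda_{<0})-H(V_0\mid U^\lambda_{<0},V^\lambda_{<0})&\le H(U_0,V_0\mid U^\lambda_{<0})-e_{(U,V)}(\lambda)\\&\le e_U(\lambda)+H(V_0\mid U_0)-e_{(U,V)}(\lambda)\\&\le\delta'\log2.\end{aligned}$$
The first line is monotonicity of conditional mutual information. The last uses $e_{(U,V)}\ge e_U$, which follows from (5), and $V_0\in\{U_0,*\}$. The same argument applies in reversed time. Thus both $H(V_0\mid\mathcal A)$ and $H(V_0\mid\mathcal B)$ are at most $e_V(\lambda)+C\delta$.

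For $z\ne*$, put $v(z)=\Pr(V_0=z\mid\mathcal A)$ and $w(z)=\Pr(V_0=z\mid\mathcal B)$. The vectors $\sqrt v$ and $\sqrt w$ lie in the Euclidean unit ball. Given the marks, $w$ depends only on $(Z_t)_{t\ge1}$. Likewise $v$ depends only on $(Z_t)_{t\le-D}$, where $-D$ is the last negative time with $\xi_t<\lambda$ or $\zeta_t<\lambda_0$.

For random vectors $S,S'$ in the unit ball of a Hilbert space, Dehling and Philipp (1982) give
$$|E\langle S,S'\rangle-\langle ES,ES'\rangle|\le10\,\alpha(\sigma(S),\sigma(S')).$$
This also follows from Grothendieck's inequality. Now $v(z)=0$ unless $f_0(z)>e^x$, an event of probability at most $e^{-x}$ given the marks. By the Cauchy–Schwarz inequality,
$$E\big[\sqrt{v(z)}\mid\text{marks}\big]\le\{e^{-x}\Pr(V_0=z\mid\text{marks})\}^{1/2},$$
and the same holds for $w$. Applying the covariance inequality given the marks, and then (9), we get
$$E\sum_z\sqrt{v(z)w(z)}\le\delta e^{-x}+C\lambda^b\le2\delta e^{-\gamma\ell}.$$
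Here we used $\lambda^b\le C\delta\ell^2Ke^{-(b-\theta)\ell}$, which follows from (11) and (13).

Finally, apply (8) with $r=e^{\gamma\ell}\sqrt{vw}$. The left side of (17) is at most
$$\tfrac12H(V_0\mid\mathcal A)+\tfrac12H(V_0\mid\mathcal B)-\delta\gamma\ell+2\delta,$$
which proves (17).

We turn to (18). Put $\kappa=e_Z(\lambda)-e_Z(\lambda\mid Z^\circ)$. The union of the two samples has rate at most $2\lambda$. Hence, by (5),
$$\lambda\kappa=h(Z^\circ)-h(Z^\circ\mid Z^\lambda)\le\lambda_0H(Z_0)-\lambda_0(1-\lambda)\{H(Z_0)-J(2\lambda)\}.$$
By (10) and (12), $J(2\lambda)\le2I(4\lambda)\le8K^\theta I_0$. Therefore, by (11) and (13),
$$\kappa\le8K^{\theta-1}I_0+\lambda_0q=o(\delta).$$

Let $\chi_t=\mathbb I(V_t\ne*)$. The process $V^\lambda$ is determined by $(Z^\lambda,\chi^\lambda)$. Using (5) again,
$$\begin{aligned}\lambda\{e_V(\lambda)-e_V(\lambda\mid Z^\circ)\}&=h(Z^\circ)-h(Z^\circ\mid V^\lambda)\\&\le h(Z^\circ)-h(Z^\circ\mid Z^\lambda,\chi^\lambda)\\&\le\lambda\kappa+h(\chi^\lambda\mid Z^\lambda)\\&\le\lambda\kappa+\lambda H(\chi_0\mid Z_0,Z^\lambda_{<0}).\end{aligned}$$

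It remains to bound the last entropy. Put $f'(z)=\Pr(Z_0=z\mid Z^\lambda_{<0})/P(z)$. As in (16),
$$\Pr\{f'(Z_0)>e^2\}\le I(\lambda)\le KI_0.$$
Let $\mathcal E=\{F>x,\ f'(Z_0)\le e^2\}$. Let $\Pr'$ be the law obtained by keeping the marks, $Z^\lambda_{<0}$ and $Z^\circ_{<0}$, and redrawing $Z_0$ from $f'P$. The divergence of the true law of these variables from $\Pr'$ is a conditional mutual information, bounded by $\kappa$. Also,
$${\Pr}'(\mathcal E)\le e^2E\sum_zP(z)\,\mathbb I\{f_0(z)>e^x\}\le e^{2-x}\delta'.$$
The variational inequality for divergence, applied to the indicator of $\mathcal E$, gives
$$\Pr(\mathcal E)\le\kappa+(e-1){\Pr}'(\mathcal E)=o(\delta).$$

Apply (8) to $\chi_0$, with $0$ in the role of $*$. Take $r=\delta/(KI_0)$ when $f'(Z_0)>e^2$, and $r=\delta$ otherwise. We obtain
$$H(\chi_0\mid Z_0,Z^\lambda_{<0})\le\delta\log\frac{KI_0}\delta+\Pr(\mathcal E)\log\frac1\delta+2\delta=\delta\log K+o(\delta\ell),$$
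because $1\le I_0/\delta\le C\ell^2$ and $\log(1/\delta)\le C\ell$. This proves (18) and completes the proof of Theorem 1. ∎

### Proof of Theorem 2

Put $w=\lceil C_2\log n\rceil$, $s=\lceil2\log_2n\rceil$, $r=w(s+6)$ and $\pi=2^{-s}$, with $C_2$ to be chosen. Let the depth $D\in\{1,\dots,r\}$ have law
$$\Pr(D>d)=2^{-(d-3w)_+/w},\qquad0\le d<r.$$

We define a Markov chain whose state is a matrix $M\in\mathbb F_2^{q\times r}$ together with a flag $0=F_0\subset F_1\subset\dots\subset F_r=\mathbb F_2^r$, where $\dim F_d=d$. Its transitions are as follows.

- With probability $\pi$, reset the whole state to an independent uniform one.
- Otherwise keep $M$, draw $D$, and draw $c$ uniformly from $F_D\setminus F_{D-1}$. Simultaneously replace $F_d$ by $\langle c\rangle+F_{d-1}$ for $1\le d\le D$.

The flag transition commutes with the general linear group, which acts transitively on flags. The uniform law is therefore stationary, and we use the stationary chain. Let $c_t$ be the nonzero vector of $F_1$ at time $t$, and put $X_t=M_tc_t$. Then $X_t$ is uniform on $\mathbb F_2^q$.

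With probability at least $1-n\pi\ge1-1/n$, no reset occurs during the sample. The observations then lie in the range of a single matrix $M$. This gives (2) as soon as $q\ge2r$, and $r=O(\log^2n)$.

It remains to check (H.1). Resets give $\alpha(k)\le(1-\pi)^k$. For $k>n^3$ this is at most $\exp(-k^{1/3}/2)$, hence at most $Ak^{-a}$ when $n$ is large. For $k\le n^3$ it suffices to prove
$$\alpha(1)\le\{2r(15/16)^w\}^{1/2}+2^{1-w},\tag{19}$$
since the right side is below $An^{-3a}$ for large $C_2$ and $n$.

#### Proof of (19)

By the Markov property, we need only compare $(X_t)_{t\ge1}$ with the state at time zero. In a basis adapted to the initial flag, $M$ is still uniform, and the joint law of $M$ and the future observations does not depend on that flag. We may thus take the initial flag to be the standard one, $(E_j)_{j\le r}$.

Before the first reset, call $c_t$ *new* if it lies outside the span of $c_1,\dots,c_{t-1}$. Let $y_1,y_2,\dots$ be the new vectors, and put $G_i=\langle y_1,\dots,y_i\rangle$. By induction on time, after $i$ new vectors the current flag consists of a flag of $G_i$, followed by the distinct members of the chain $(G_i+E_j)_j$. In particular, the next vector is new exactly when its depth exceeds $i$.

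The new vectors can therefore be generated in advance. Draw independent depths $D_i$, where $D_i$ has the law of $D$ given $D>i$. Choose $y_{i+1}$ uniformly in the $D_i$-dimensional member of the chain $(G_i+E_j)_j$, outside its $(D_i-1)$-dimensional member. Given $y_1,\dots,y_i$, this law is invariant under translation by $G_i$.

The reset time, the times of the new vectors, and the coordinates of each $c_t$ in the basis $(y_i)$ can be generated independently of $M$ and of this basis. Indeed, in those coordinates the flag inside $G_i$ evolves autonomously.

Once $i\ge r-3w$, we have $\Pr(D>i)\le\pi$. Each further new vector then precedes the reset with probability at most $1/2$. So, outside an event of probability at most $2^{-w}$, at most $r'=r-2w$ new vectors are used. Let $\Gamma$ be the matrix with columns $y_1,\dots,y_{r'}$. Outside that event, the future is a function of $M\Gamma$ and of variables independent of $(M,\Gamma)$. Hence
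$$\alpha(1)\le\rho+2^{1-w},$$
where $\rho$ is the maximal correlation between $M$ and $M\Gamma$.

Let $\Gamma'$ be an independent copy of $\Gamma$. We claim that
$$\rho^2\le\sum_{u\in\mathbb F_2^{r'}\setminus\{0\}}\Pr(\Gamma u=\Gamma'u).\tag{20}$$
Since $\Gamma$ is injective, $M\Gamma$ is uniform. Expand a centered function of it as $\psi(B)=\sum_{\Lambda\ne0}\hat\psi(\Lambda)(-1)^{\operatorname{tr}(B\Lambda)}$, with $\Lambda\in\mathbb F_2^{r'\times q}$. Then
$$E\big[E\{\psi(M\Gamma)\mid M\}^2\big]=E\sum_{\Lambda,\Lambda'\ne0}\hat\psi(\Lambda)\hat\psi(\Lambda')\,\mathbb I(\Gamma\Lambda=\Gamma'\Lambda').$$

Group the matrices $\Lambda$ by the index $j$ and the value $u$ of their first nonzero column. Let $b_j(u)$ be the Euclidean norm of the coefficients in a group. For fixed $\Gamma,\Gamma'$, the equation $\Gamma\Lambda=\Gamma'\Lambda'$ defines a partial matching. Matched matrices have the same index $j$, and their first nonzero columns satisfy $\Gamma u=\Gamma'u'$. By the Cauchy–Schwarz inequality, the last display is at most
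$$\sum_j\sum_{u,u'\ne0}b_j(u)b_j(u')\Pr(\Gamma u=\Gamma'u').$$
The matrix with entries $\Pr(\Gamma u=\Gamma'u')$ is a Gram matrix, so its norm is at most its trace. This proves (20).

There are $2^i$ vectors $u$ whose last nonzero coordinate has index $i+1$. For each of them, translation invariance shows that $\Gamma u$ has the law of $y_{i+1}$, and that all atoms of this law are at most $2^{-i}$. The law is also invariant under the stabilizer of the standard flag, whose nonzero orbits are the sets $E_d\setminus E_{d-1}$. With $j=i+w$, its atoms outside $E_j$ are therefore at most $2^{-j}$. Consequently, for $0\le i<r'$,
$$2^i\Pr(y_{i+1}=y'_{i+1})\le\Pr(y_{i+1}\in E_j)+2^{-w}.\tag{21}$$

If $i<w$, then $\dim(G_i+E_j)<3w<D_i$, and the probability on the right is zero.

If $i\ge w$, put $N_k=\dim(G_k+E_j)-j$, which is nondecreasing in $k$. The $w$ events $\{D_k>i+2w\}$, for $i-w\le k<i$, are independent. Each has probability at least $1/8$, since $i+2w<r$. On such an event, either $N_k\ge w$ or $N_{k+1}=N_k+1$. Hence $N_i$ stochastically dominates a binomial variable with parameters $(w,1/8)$. Translation invariance under $G_i$ now gives
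$$\Pr(y_{i+1}\in E_j)\le E\,2^{-N_i}\le(15/16)^w.$$
Summing (21) over $i$ and using (20) proves (19). ∎

### Proof of Theorem 3.i

For $g\in\mathcal N$ and $z=(x,y)$, put
$$d_g(z)=\{y-g(x)\}^2-\{y-m(x)\}^2,\qquad\psi_g(z)=\|g-m\|^2-2d_g(z).$$
Let $Z_t=(X_t,Y_t)$. We have $Ed_g(Z_0)=\|g-m\|^2$, $|d_g|\le4$ and $Ed_g^2(Z_0)\le16\|g-m\|^2$. The bound $e^u\le1+u+u^2$, valid for $|u|\le1$, then gives
$$E\,e^{\psi_g(Z_0)/64}\le1.\tag{22}$$

Compare $\hat m$ with a member of $\mathcal N$ within $\varepsilon$ of $m$, and apply Jensen's inequality to the random set $T$. This gives
$$E\|\hat m-m\|^2\le2\varepsilon^2+\frac1nE\max_g\sum_{t\le n}\psi_g(Z_t)\le2\varepsilon^2+\frac1{n\lambda}E\max_g\sum_{t\in T}\psi_g(Z_t).$$

By (H.3), the response and the continuous regressors can be rounded so that every $\psi_g$ changes by at most $C/n$. The rounded sequence $\bar Z_t$ satisfies (H.1) and takes at most $2^{q+C\log n}$ values. Write $\bar P$ and $\bar P_T$ for its laws. Given $T$, the variational inequality for divergence and (22) yield
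$$E\Big[\max_g\sum_{t\in T}\psi_g(\bar Z_t)\,\Big|\,T\Big]\le64\big\{\mathrm{KL}(\bar P_T\|\bar P^{\otimes T})+\log|\mathcal N|\big\}+\frac{C|T|}n.$$
Theorem 1 now implies
$$E\|\hat m-m\|^2\le2\varepsilon^2+64\,e^{C\sqrt{q+\log n}}\lambda^\theta+\frac{64L}{n\lambda}+\frac Cn.$$
Taking $\lambda=(L/n)^{1/(1+\theta)}$ and enlarging $C$ proves (4). ∎

### Proof of Theorem 3.ii

For each $s$, the response is a function of the current regressors, so $(X_t,Y_t)$ satisfies (H.1). Draw $s$ uniformly from $\mathbb F_2^q$, independently of the design. Given the data, $s$ is uniform on a coset of the annihilator of $\operatorname{span}(X_1,\dots,X_n)$. On the event in (2), this coset has $k\ge2^{q/2}$ elements. The corresponding regression functions are orthonormal, so the smallest posterior squared error is $1-1/k$. Averaging gives the stated bound. ∎
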